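# Uniform versus Gaussian Frozen Weights: Exact Width Exponents for Randomized Policy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized networks, whose hidden weights are drawn once and never trained, are a cheap way to represent policies and value functions. The weights are usually uniform or Gaussian, and the central limit theorem suggests that the choice is immaterial in high dimension. We show that it changes the required width by powers of the state dimension $d$. For states uniform on the sphere and a broad class of i.i.d. weight laws, we determine the space of functions that a network of polynomial width fits. Gaussian weights have the worst width exponent for every target. Uniform weights can reduce that exponent to three quarters of its value, and no further: explicit targets need width $d^{4g}$ with Gaussian weights and only $d^{3g}$ with uniform ones. Thus the polynomial approximation barrier for random features is not universal. For other state distributions, the gap grows to $O(d)$ against $d^{\Omega(\log d)}$.

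## 1 Introduction

In continuous control, both the policy and the value function have to be approximated. The RANDPOL algorithm of Sharma, Jain and Hegde [1] uses the random feature classes of Rahimi and Recht [2] for this purpose, so that only the last layer is trained. One comparison in [1] is left outside its theory. On a quadruped task, the algorithm scores 13.894 with uniform frozen weights and 11.581 with normal ones. The authors attribute the drop to occasional large weights. This raises a basic question. *At equal variance, can uniform frozen weights represent policies with fewer units than Gaussian ones? If so, how many fewer, and is anything lost in exchange?*

Existing theory suggests little difference. For well-spread inputs, the kernel of a ReLU layer with i.i.d. weights converges to the one obtained with Gaussian weights [3]. For spherical weights, Ghorbani, Mei, Misiakiewicz and Montanari [4] proved a *polynomial approximation barrier*: at width $d^{\ell}\ll J\ll d^{\ell+1}$, the network fits the degree-$\ell$ polynomial part of the target and nothing else. Related lower bounds appear in [5, 6]. An abstract version in [7] shows that random features project onto the top eigenspaces of their kernel, assuming a spectral gap among other conditions. These conditions are verified there for the sphere and the hypercube.

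Some departures from this picture are known. Weights placed along the coordinate axes help with additive targets [4, Section 1.3]. At width proportional to $d$, the fourth moment of the weights affects performance and outlying eigenvalues [8, 9]. Gaussian equivalence can fail at quadratic scaling for low-dimensional targets [10]. We know of no earlier determination of the width exponents for general i.i.d. weights.

The effect we study has a simple heuristic explanation. An Edgeworth expansion of an average neuron contains a term proportional to $\kappa_4\sum_i x_i^4$, where $\kappa_4$ is the fourth cumulant of a weight. On the unit sphere this term fluctuates by $d^{-3/2}$. Neurons with different biases can be combined to isolate it, and it exceeds the sampling noise $J^{-1/2}$ once $J\gg d^3$. The barrier would predict $d^4$.

We make three contributions. First, we extend the theorem of [4] to every i.i.d. weight law with infinite support and finite moments. The first nonzero cumulant of order at least three decides which degrees are fitted and how many directions are fitted in each. Second, we deduce that the Gaussian law is the worst of these laws for all targets at once, and we find the exact maximal gain. Third, we show that the gain can be superpolynomial for other state distributions.

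Section 2 describes the model and Section 3 states the results. Section 4 derives them from lemmas proved in the appendix. Section 5 applies them to a control problem.

## 2 Preliminaries

The state space $\mathcal X$ is the unit sphere in $\mathbb R^d$, with uniform distribution $\tau$. We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. Norms $\|\cdot\|$ and inner products $\langle\cdot,\cdot\rangle$ without a subscript refer to $\tau$. A feature is
$$\psi_\theta(x)=\sigma(w\cdot x+b),\qquad \theta=(w,b),$$
where $w_1,\dots,w_d$ are i.i.d. with law $\nu$, and $b$ is independent and uniform on $[-1,1]$.

**Assumption 1 (Weight law).** The law $\nu$ has mean $0$, variance $1$, finite moments of all orders, and infinite support.

Let $\kappa_j$ be the cumulants of $\nu$, and let $q$ be the least $j\ge3$ with $\kappa_j\neq0$. The normal law $\mathsf N$ is the only one with $q=\infty$. The uniform law on $[-\sqrt3,\sqrt3]$ has $q=4$.

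**Assumption 2 (Activation).** The function $\sigma$ is Lipschitz, and the support of its distributional Fourier transform is an infinite set.

This covers ReLU and $\tanh$. It excludes polynomials and the cosine.

Throughout, $A$ and $c$ are positive constants that may change from line to line. They may depend on $\nu$, $\sigma$ and fixed degrees, but not on $d$, $J$ or the target. The symbol $\asymp$ denotes equality up to such constants. The dimension is sufficiently large unless we say otherwise.

For i.i.d. $\theta_1,\dots,\theta_J$, the function classes of [1, 2] are
$$\mathcal F_\nu(C)=\big\{\mathbb E_\theta[\alpha(\theta)\psi_\theta]:|\alpha|\le C\big\},\qquad 
\widehat{\mathcal F}_J(C)=\Big\{\sum_{j=1}^J\alpha_j\psi_{\theta_j}:\|\alpha\|_\infty\le C/J\Big\}.$$
Choosing $\alpha_j=\alpha(\theta_j)/J$ and computing the variance gives, for every state distribution $\mu$,
$$\mathbb E\inf_{\hat f\in\widehat{\mathcal F}_J(C)}\|f-\hat f\|_\mu^2\le AC^2/J\qquad\text{for } f\in\mathcal F_\nu(C).\tag{1}$$
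Our lower bounds hold for the whole span $V_J$ of the $J$ features, with no constraint on the last layer.

We use three standard facts about spherical harmonics [11, 12]. Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$, and let $N_k\asymp d^k$ be its dimension. We write $\mathsf P_V$ for orthogonal projection onto $V\subseteq L_2(\tau)$, with $\mathsf P_k=\mathsf P_{\mathcal H_k}$ and $\mathsf P_{>K}=\sum_{k>K}\mathsf P_k$.

**(F1)** The Fischer product of polynomials with coefficients $R_\beta,R'_\beta$ is $[R,R']=\sum_\beta\beta!\,R_\beta R'_\beta$, with norm $\|\cdot\|_F$. The adjoint of multiplication by $R$ is $R(\partial)$. For homogeneous polynomials, $\|RR'\|_F\le A\|R\|_F\|R'\|_F$. The norm is exactly multiplicative when $R$ and $R'$ share no variable.

**(F2)** For $Y\in\mathcal H_k$, we have $\|Y\|_F^2=d(d+2)\cdots(d+2k-2)\|Y\|^2$. If $R$ is homogeneous of degree $k$, then $\mathsf P_kR$ is also its Fischer projection onto $\mathcal H_k$. It equals $\sum_jc_{k,j}(d)|z|^{2j}\Delta^jR$, where the $c_{k,j}$ are rational functions.

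**(F3)** Let $T=\sqrt d\,x_1$ with $x\sim\tau$, and let $h_{k,d}$ be the orthonormal polynomials of $T$. Put $s=|w|/\sqrt d$, $\hat w=w/|w|$ and $a_k(s,b)=\mathbb E[\sigma(sT+b)h_{k,d}(T)]$. The Funk–Hecke formula gives, for $Y\in\mathcal H_k$,
$$\langle Y,\psi_\theta\rangle=a_k(s,b)\,s^{-k}\,\widetilde Y(w),\qquad \widetilde Y(w):=(N_kd^k)^{-1/2}\,Y(w).\tag{2}$$
Also $\mathsf P_k\psi_\theta(x)=a_k(s,b)h_{k,d}(\sqrt d\,\hat w\cdot x)$, and
$$\langle\mathsf P_k\psi_\theta,\mathsf P_k\psi_{\theta'}\rangle=a_k(s,b)\,a_k(s',b')\,G_k(\hat w\cdot\hat w'),\qquad G_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,y\big)^k,$$
where $y$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

## 3 The Width Bounds

Formula (2) suggests studying the *moment operator* $M_k$, the symmetric operator on $\mathcal H_k$ defined by
$$\langle Y,M_kY\rangle=\mathbb E\,\widetilde Y(w)^2 .$$
Fix an integer $\ell\ge0$ and put $K=3\ell+3$. For $k\le K$, let $W_{\ell,k}$ be the span of the eigenvectors of $M_k$ with eigenvalue at least $d^{-\ell-1/2}$. For $k>K$, let $W_{\ell,k}=\{0\}$. The space $W_\ell=\bigoplus_kW_{\ell,k}$ is deterministic and does not depend on $\sigma$. Finally, write $p_j(z)=\sum_iz_i^j$.

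**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold.*

*(a) For $d^\ell\le J\le d^{\ell+1}$ and every $f\in L_2(\tau)$,*
$$\mathbb E\,\|\mathsf P_{V_J}f-\mathsf P_{W_\ell}f\|^2\le A\Big(\frac{d^\ell}{J}+\frac{J}{d^{\ell+1}}\Big)\|f\|^2 .$$
*For $f\in W_\ell$, expected squared error $Ad^\ell\|f\|^2/J$ is attained within $\widehat{\mathcal F}_J(Ad^{\ell/2}\|f\|)$.*

*(b) For $k\le\ell$, we have $W_{\ell,k}=\mathcal H_k$. For $k>\ell$,*
$$\dim W_{\ell,k}\asymp d^{\,k-q(k-\ell)}\quad\text{if } q(k-\ell)\le k,\qquad W_{\ell,k}=\{0\}\quad\text{otherwise}.$$

*(c) Let $q<\infty$ and $g\ge1$, and let $\Phi_g$ be $\mathsf P_{qg}(p_q^{\,g})$ scaled to unit norm. The squared distance from $\Phi_g$ to $W_{(q-1)g}$ is at most $A/d$.*

For Gaussian weights, $W_\ell$ consists of the polynomials of degree at most $\ell$, as in [4]. Uniform weights fit all of these and the following additional directions.

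| Width | Additional directions with uniform weights |
|---|---|
| $J\ll d^3$ | none |
| $d^3\ll J\ll d^4$ | $\Theta(1)$ of degree 4 |
| $d^4\ll J\ll d^5$ | $\Theta(d)$ of degree 5 |
| $d^5\ll J\ll d^6$ | $\Theta(d^2)$ of degree 6 |
| $d^6\ll J\ll d^7$ | $\Theta(d^3)$ of degree 7 and $\Theta(1)$ of degree 8 |

Let $f$ be a sequence of unit-norm targets, one for each $d$. Its *width exponent* $e_\nu(f)$ is the infimum of the $t\ge0$ for which $J=\lceil d^t\rceil$ gives $\mathbb E\|f-\mathsf P_{V_J}f\|^2\to0$.

**Corollary 2.** *The exponent $e_\nu(f)$ is an integer or infinite, and*
$$\Big(1-\frac1q\Big)\,e_{\mathsf N}(f)\;\le\; e_\nu(f)\;\le\; e_{\mathsf N}(f).$$
*For $q<\infty$ the lower bound is attained: $e_\nu(\Phi_g)=(q-1)g$ and $e_{\mathsf N}(\Phi_g)=qg$.*

**Remark.** No other activation or independent bias would rescue Gaussian weights on $\Phi_g$. For any rotation-invariant weight law, $\mathbb E\,\mathsf P_{V_J}$ commutes with rotations and has trace at most $J$. Hence $\mathbb E\|\mathsf P_{V_J}\Phi_g\|^2\le J/N_{qg}$. The support condition in Assumption 1 cannot simply be dropped: with $\pm1$ weights, (2) makes $x_1^2-x_2^2$ orthogonal to every feature.

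We next allow any state distribution on the sphere.

**Theorem 3.** *Let $\nu$ satisfy Assumption 1.*

*(a) Let $\sigma=\tanh$. For every $\epsilon>0$ there is a $C=C(\epsilon,\nu)$ such that, in every dimension, each function in $\mathcal F_{\mathsf N}(1)$ is within $\epsilon$ of $\mathcal F_\nu(C)$ in the supremum norm on $\mathcal X$.*

*(b) Let $\sigma$ be $\tanh$ or ReLU, and let $\nu\ne\mathsf N$. There is a $c>0$ such that, for all large $d$ and all $\epsilon\in[1/d,c]$, there are a state distribution $\mu$ and a target $F\in\mathcal F_\nu(1)$ with the following property. With Gaussian weights and $J\le d^{\,c\log(1/\epsilon)}$,*
$$\inf_{\hat f\in V_J}\|F-\hat f\|_\mu\ge\epsilon\qquad\text{with probability } 1-o(1).$$

**Remark.** By (1) and part (a), uniform weights approximate the Gaussian class at a width independent of $d$ and $\mu$. Part (b) rules out the converse. At accuracy $\epsilon=d^{-1/2}$, its target needs $O(d)$ uniform units and $d^{\Omega(\log d)}$ Gaussian units.

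## 4 Theoretical Analysis

We first find the spectrum of $M_k$, and then convert it into width bounds. The conversion follows the strategy of [4, 7]. Theorem 3 is treated last.

### 4.1 Spectrum of the moment operator

Let $m_i(z)=\mathbb E(w\cdot z)^i/i!$. The first lemma describes the norm of a polynomial in the weights, with constants free of the dimension.

**Lemma 4.** *For every $d\ge1$ and every homogeneous polynomial $R$ of degree $k$,*
$$\big(\mathbb E|R(w)|\big)^2\asymp\mathbb E R(w)^2\asymp\sum_{i=0}^k\|m_i(\partial)R\|_F^2\;\ge\;\|R\|_F^2 .$$

For Gaussian weights $M_k$ is a multiple of the identity. In general it is not, but its spectrum still has gaps.

**Lemma 5.** *Every eigenvalue of $M_k$ is within a factor $A$ of an integer power of $d$. Consequently, for $k\le K$,*
$$M_k\succeq c\,d^{-\ell}\ \text{ on } W_{\ell,k},\qquad M_k\preceq A\,d^{-\ell-1}\ \text{ on } \mathcal H_k\cap W_{\ell,k}^\perp.\tag{3}$$

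**Lemma 6.** *The spaces $W_{\ell,k}$ satisfy parts (b) and (c) of Theorem 1.*

### 4.2 From the spectrum to the width

Call $w$ *typical* if $|s-1|\le d^{-1/3}$. The next lemma shows that the bias can separate the low degrees, and that the high degrees act as a regularizer.

**Lemma 7.**

*(i) For every fixed $n$, the vector $w$ is atypical with probability $O(d^{-n})$. For typical $w$ and $k\le K$, we have $|a_k(s,b)|\le A$. Moreover, there are measurable functions $\eta_k(s,b)$ bounded by $A$ such that, for typical $w$,*
$$\mathbb E_b\big[\eta_k(s,b)\,a_j(s,b)\,s^{-j}\big]=\mathbf 1\{j=k\}\qquad(0\le j,k\le K).$$

*(ii) For every $f$, we have $\mathbb E\langle\mathsf P_{>K}f,\psi_\theta\rangle^2\le Ad^{-\ell-1}\|f\|^2$.*

*(iii) If $J\le d^{\ell+1}$, then with probability at least $1-1/d$ the Gram matrix of the features is at least $cI$.*

**Proof of Theorem 1.** By Lemma 6, only (a) remains.

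*Targets in $W_\ell$.* Let $f\in W_{\ell,k}$. For $Y\in\mathcal H_k$, Cauchy–Schwarz, (3) and Lemma 4 give
$$|\langle f,Y\rangle|\le\langle f,M_k^{-1}f\rangle^{1/2}\langle Y,M_kY\rangle^{1/2}\le Ad^{\ell/2}\|f\|\;\mathbb E|\widetilde Y(w)| .$$
By the Hahn–Banach theorem in $L_1(\nu^{\otimes d})$, there is a function $\xi(w)$ with $|\xi|\le Ad^{\ell/2}\|f\|$ and $\mathbb E[\xi\widetilde Y]=\langle f,Y\rangle$ for all $Y\in\mathcal H_k$. Define
$$F=\mathbb E\big[\mathbf 1\{w\text{ typical}\}\,\xi(w)\,\eta_k(s,b)\,\psi_\theta\big]\in\mathcal F_\nu(Ad^{\ell/2}\|f\|).$$
By (2) and Lemma 7(i), $\mathsf P_jF=0$ for $j\le K$ with $j\ne k$. For $Y\in\mathcal H_k$,
$$|\langle F-f,Y\rangle|\le\|\xi\|_\infty\,\mathbb P(w\text{ atypical})^{1/2}\,\langle Y,M_kY\rangle^{1/2}\le Ad^{-1}\|f\|\|Y\|,$$
because $M_k\preceq AI$ (see (7) and (8) in the appendix). Lemma 7(ii) gives $\|\mathsf P_{>K}F\|^2\le A\|\xi\|_\infty^2d^{-\ell-1}$. Hence $\|F-f\|^2\le A\|f\|^2/d$.

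For general $f\in W_\ell$, add these functions over $k\le K$ and apply (1). Since $1/d\le d^\ell/J$, this proves the second claim of (a). In particular,
$$\mathbb E\|f-\mathsf P_{V_J}f\|^2\le Ad^\ell\|f\|^2/J\qquad(f\in W_\ell).\tag{4}$$

*Targets orthogonal to $W_\ell$.* Split $f\perp W_\ell$ into $\mathsf P_0f,\dots,\mathsf P_Kf$ and $\mathsf P_{>K}f$. Use (2) and (3) on the first $K+1$ pieces, and Lemma 7(ii) on the last. Atypical $w$ contribute negligibly, since $\|\psi_\theta\|\le A(1+s)$ has bounded moments. We obtain
$$\mathbb E\langle f,\psi_\theta\rangle^2\le Ad^{-\ell-1}\|f\|^2.$$
On the event of Lemma 7(iii), $\|\mathsf P_{V_J}f\|^2\le c^{-1}\sum_j\langle f,\psi_{\theta_j}\rangle^2$. The complement has probability at most $1/d\le J/d^{\ell+1}$. Therefore
$$\mathbb E\|\mathsf P_{V_J}f\|^2\le AJd^{-\ell-1}\|f\|^2\qquad(f\perp W_\ell).\tag{5}$$
Applying (4) to $\mathsf P_{W_\ell}f$ and (5) to $f-\mathsf P_{W_\ell}f$ completes the proof. ∎

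**Proof of Corollary 2.** The error decreases with $J$. Applying Theorem 1(a) at noninteger $t$ shows that $e_\nu(f)$ is the least $\ell$ for which $\operatorname{dist}(f,W_\ell)\to0$. By (b), $W_\ell$ contains all degrees up to $\ell$ and no degree above $\ell/(1-1/q)$. This gives both inequalities. Part (c) and $\Phi_g\in\mathcal H_{qg}$ give the equality case. ∎

### 4.3 Arbitrary state distributions

Let $h_k$ be the orthonormal Hermite polynomials, and put $\bar a_k(b)=\mathbb E[\sigma(Z+b)h_k(Z)]$ for $Z\sim\mathsf N$.

**Proof of Theorem 3(a).** Let $F=\mathbb E[\alpha\psi_\theta]$ with Gaussian $w$ and $|\alpha|\le1$. Put
$$F_k(x)=\mathbb E[\alpha(\theta)\,\bar a_k(b)\,h_k(w\cdot x)].$$
Since $w\cdot x\sim\mathsf N$ for every $x\in\mathcal X$,
$$\Big\|F-\sum_{k\le n}F_k\Big\|_\infty^2\le\mathbb E_b\sum_{k>n}\bar a_k(b)^2\le\epsilon^2/4$$
for some $n=n(\epsilon)$. On the sphere, $h_k(w\cdot x)=\sum_{|\beta|=k}\sqrt{k!/\beta!}\,x^\beta\prod_ih_{\beta_i}(w_i)$. By Bessel's inequality, $F_k$ is thus a homogeneous polynomial with $\|F_k\|_F^2\le k!$.

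From now on let $w\sim\nu^{\otimes d}$. Lemma 4 gives $|[F_k,R]|\le A\,\mathbb E|R(w)|$ for all homogeneous $R$ of degree $k$. By Hahn–Banach, $[F_k,R]=\mathbb E[\xi_k(w)R(w)]$ for some $|\xi_k|\le A$. Taking $R(z)=(z\cdot x)^k/k!$ yields
$$F_k(x)=\mathbb E\big[\xi_k(w)\,(w\cdot x)^k/k!\big].$$
The cumulants $\kappa_jp_j(x)$ of $w\cdot x$, and hence its moments, are bounded uniformly in $x$ and $d$. We may therefore replace $t^k/k!$ by a compactly supported continuous function $\rho_k(t)$, with an arbitrarily small error that is uniform in $x$ and $d$.

Each $\rho_k$ is a uniform limit of functions $\mathbb E_b[\eta(b)\tanh(t+b)]$ with $\eta$ bounded. To see this, let a finite signed measure $\lambda$ on $[-\infty,\infty]$ annihilate all such functions. Then $\int\tanh(t+b)\,\lambda(dt)$ vanishes for $b\in[-1,1]$, and by analyticity for all real $b$. Differentiate in $b$. The Fourier transform of $\operatorname{sech}^2$ has no real zeros, so $\lambda$ vanishes on $\mathbb R$ and annihilates $\rho_k$. Hahn–Banach gives the claim.

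Choose $\eta^{(k)}$ in this way so that the total error in $F_k$ is at most $\epsilon/(2n+2)$. The coefficient function $\sum_{k\le n}\xi_k(w)\eta^{(k)}(b)$ is bounded independently of $d$ and represents $F$ to within $\epsilon$. ∎

For part (b), we build a test that Gaussian features almost never respond to. Let $L$ be even with $2\le L\le\log d$. In this part, constants do not depend on $L$.

Form $L$ disjoint groups, each consisting of $n=\lfloor d/(2L)\rfloor$ disjoint pairs of coordinates. Put $v_0=(1,0)$ and $v_1=(1,1)/\sqrt2$. For $i\in\{1,\dots,n\}^L$ and $t\in\{0,1\}^L$, let $x_{i,t}\in\mathcal X$ equal $(-1)^lv_{t_l}/\sqrt L$ on pair $i_l$ of group $l$, for each $l$, and zero elsewhere. With $i$ and $t$ uniform, define
$$\Lambda f=\mathbb E_{i,t}\big[(-1)^{t_1+\dots+t_L}f(x_{i,t})\big],\qquad \mu=\tfrac12\tau+\tfrac12\operatorname{Law}(x_{i,t}).$$
Both $|\Lambda f|$ and $\|f\|$ are at most $\sqrt2\|f\|_\mu$. In the next two lemmas, $\sigma$ is $\tanh$ or ReLU.

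**Lemma 8.** *With Gaussian weights, $\mathbb E(\Lambda\psi_\theta)^2\le A(4L/d)^L$. With weights from $\nu\ne\mathsf N$, the function $\chi(b)=\mathbb E_w\Lambda\psi_{(w,b)}$ satisfies $\mathbb E_b|\chi(b)|\ge4e^{-BL}$ for a constant $B\ge1$.*

**Lemma 9.** *With Gaussian weights and $J\le d^{L/2}$, with probability $1-o(1)$,*
$$\Big\|\sum_j\alpha_j\psi_{\theta_j}\Big\|\ge(c/L)^{2L}\,|\alpha|\qquad\text{for all }\alpha\in\mathbb R^J.$$

**Proof of Theorem 3(b).** For $1/d\le\epsilon\le e^{-2B}$, let $L$ be the largest even integer with $e^{-BL}\ge\epsilon$. Then $2\le L\le\log d$ and $L\ge\log(1/\epsilon)/(2B)$. It suffices to treat $J\le d^{L/2}$. Set
$$F=\mathbb E[\operatorname{sign}(\chi(b))\,\psi_\theta]\in\mathcal F_\nu(1).$$
Then $|F|\le A$ and $\Lambda F\ge4e^{-BL}$.

Draw $J$ Gaussian features. By Lemma 8 and Markov's inequality, with probability $1-o(1)$ both Lemma 9 and
$$\sum_j(\Lambda\psi_{\theta_j})^2\le J(4L/d)^L\log d$$
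hold. Suppose $\hat f=\sum_j\alpha_j\psi_{\theta_j}$ satisfies $\|F-\hat f\|_\mu<\epsilon$. Then $\Lambda\hat f\ge2e^{-BL}$. Also $\|\hat f\|\le A$, so $|\alpha|\le(AL)^{2L}$. Cauchy–Schwarz now gives
$$\Lambda\hat f\le\big(AL^3d^{-1/4}\log d\big)^L .$$
Since $L\le\log d$, this is below $e^{-BL}$ for large $d$, a contradiction. ∎

## 5 Proof of Concept

We consider a high-dimensional version of the quadratic tracking example in [1], which can be solved analytically. Let the action space be $\mathbb R$, so that every network is a policy, and let the reward be
$$r(x,u)=-(u-f(x))^2 .$$
Let $\gamma$ be the discount factor. The transition kernel may be any kernel whose density with respect to $\mu$ is at most $C_\mu$, as in [1]. The optimal policy is $f$, and its value is $v^*=0$. If $x_0\sim\mu$, the law of each later state is at most $C_\mu\mu$. Hence every policy $\pi$ satisfies
$$\|\pi-f\|_\mu^2\;\le\;\|v^\pi-v^*\|_{L_1(\mu)}\;\le\;\frac{C_\mu}{1-\gamma}\,\|\pi-f\|_\mu^2 .$$

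First take $\mu=\tau$, and let $f$ be the unit-norm multiple of
$$\sum_{i=1}^dx_i^4-\frac3{d+2}.$$
This is $\Phi_1$ for $q=4$. Let $d^3\ll J\ll d^4$. With uniform weights, the box-constrained policy class $\widehat{\mathcal F}_J(Ad^{3/2})$ contains a policy with expected loss at most $AC_\mu d^3/((1-\gamma)J)$. With Gaussian weights, the best unconstrained last layer has expected loss at least $1-AJ/d^4$.

Next take $\mu$ and $f=F$ from Theorem 3(b) with $\epsilon=d^{-1/2}$. For fixed $C_\mu$ and $\gamma$, a loss below $1/d$ takes $O(d)$ uniform units and $d^{\Omega(\log d)}$ Gaussian units.

## 6 Conclusions

We determined the width exponents of randomized networks with i.i.d. frozen weights. For uniformly distributed states, replacing Gaussian weights by uniform ones never increases the exponent and reduces it by at most a quarter. For other state distributions, the saving can be superpolynomial.

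These results concern approximation by one hidden layer with a random bias of order one. They agree in direction with the experiment in [1], but we do not claim that they explain it, since it uses two hidden layers in dimension 28. Deeper networks and networks without biases remain to be understood.

## Appendix

We begin with the three lemmas on the moment operator.

**Proof of Lemma 4.** Here $\|\cdot\|_p$ is the norm of $L_p(\nu^{\otimes d})$. We first recall the standard hypercontractive bound $\|R\|_4\le A\|R\|_2$ for all polynomials of degree at most $k$. Let $\varphi_l$ be the orthonormal polynomials of $\nu$, and write
$$R-\mathbb ER=\sum_{i=1}^d\sum_{l=1}^k\varphi_l(w_i)\,R_{i,l}(w_1,\dots,w_{i-1}),\qquad\deg R_{i,l}\le k-1 .$$
The inner sums are martingale differences. The Burkholder and Minkowski inequalities, followed by induction on $k$, give
$$\|R-\mathbb ER\|_4^2\le A\sum_{i,l}\|R_{i,l}\|_4^2\le A\sum_{i,l}\|R_{i,l}\|_2^2=A\operatorname{Var}R .$$
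Together with $\|R\|_2\le\|R\|_1^{1/3}\|R\|_4^{2/3}$, this proves the first equivalence.

For the second, let $SR(z)=\mathbb ER(z+w)$. Taylor's formula gives $SR=\sum_im_i(\partial)R$. These terms have distinct degrees, so it suffices to show $\|SR\|_F\asymp\|R\|_2$.

On univariate polynomials of degree at most $k$, the map $S$ is invertible, and $L_2(\nu)$ gives a norm because $\nu$ has infinite support. The map fixes the constant $1$. It sends the $L_2(\nu)$-orthogonal complement of $1$ onto the polynomials vanishing at $0$, which form the Fischer complement of $1$.

In $d$ variables, both inner products and $S$ are tensor powers. Take the Hoeffding decomposition $R=\sum_IR_I$, where $R_I$ depends only on the variables in $I$ and has mean zero in each of them. Only sets with $|I|\le k$ occur. The $R_I$ are orthogonal in $L_2$, and the $SR_I$ are Fischer orthogonal. Each involves at most $k$ nonconstant tensor factors, so $\|SR_I\|_F\asymp\|R_I\|_2$. Summing squares finishes the proof. ∎

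**Proof of Lemma 5.** By Lemma 4, $M_k$ is positive definite. Identify $\mathcal H_k$ with the traceless symmetric tensors in $(\mathbb R^d)^{\otimes k}$, and let $\Pi$ be the orthogonal projection onto them. By (F2), the eigenvalues of $M_k$ are, up to a common factor $\asymp d^{-k}$, the nonzero eigenvalues of
$$\Gamma=\Pi\;\mathbb E\big[w^{\otimes k}(w^{\otimes k})^{\top}\big]\;\Pi .$$

An entry of such a matrix has $2k$ indices. For a partition $\pi$ of the $2k$ positions, let $D_\pi$ have entry $1$ when the indices are constant on each block, and $0$ otherwise. For $d\ge2k$ these matrices are linearly independent, and $D_\pi D_{\pi'}=d^{\,n}D_{\pi''}$ with $n$ and $\pi''$ independent of $d$. Their span $\mathcal A$ is the partition algebra [13]. It contains the identity, and its dimension does not depend on $d$.

By the moment–cumulant formula, the middle factor of $\Gamma$ is $\sum_\pi\big(\prod_{I\in\pi}\kappa_{|I|}\big)D_\pi$. The matrix $\Pi$ symmetrizes and then applies the formula in (F2). Permutations of indices, contractions of pairs and insertions of identity tensors combine into matrices $D_\pi$. Thus $\Pi$ and $\Gamma$ lie in $\mathcal A$, with coordinates rational in $d$.

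Left multiplication by $\Gamma$ on $\mathcal A$ is therefore given by a matrix of fixed size with entries rational in $d$. It is self-adjoint and positive semidefinite for the trace inner product. It has the same minimal polynomial as $\Gamma$, and hence the same set of eigenvalues.

List its eigenvalues as $\lambda_1\ge\lambda_2\ge\dots\ge0$, and let $E_j$ be their elementary symmetric functions. Each $E_j$ is rational in $d$, so it either vanishes identically or is $\asymp d^{\,n_j}$ for an integer $n_j$. Nonnegativity gives
$$\lambda_1\cdots\lambda_j\le E_j\le A\,\lambda_1\cdots\lambda_j .$$
So each nonzero $\lambda_j$ is $\asymp E_j/E_{j-1}\asymp d^{\,n_j-n_{j-1}}$. The threshold $d^{-\ell-1/2}$ lies in a gap between consecutive integer powers, and (3) follows. ∎

**Proof of Lemma 6.** The polynomial $m_i$ is the degree-$i$ part of the formal series
$$\exp\Big(\frac{p_2}2+\sum_{j\ge q}\frac{\kappa_j\,p_j}{j!}\Big).\tag{6}$$
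By Lemma 4 and (F2), every nonzero $Y\in\mathcal H_k$ satisfies
$$\frac{\langle Y,M_kY\rangle}{\|Y\|^2}\asymp d^{-k}\,\frac{\mathbb EY(w)^2}{\|Y\|_F^2}\asymp d^{-k}\sum_{i=0}^k\frac{\|m_i(\partial)Y\|_F^2}{\|Y\|_F^2}.\tag{7}$$
The term $i=0$ gives $M_k\succeq cd^{-k}$. Hence $W_{\ell,k}=\mathcal H_k$ for $k\le\ell$.

Define $m_i^\circ$ by deleting $p_2/2$ from (6). Since $p_2(\partial)Y=\Delta Y=0$, we have $m_i(\partial)Y=m_i^\circ(\partial)Y$. The polynomial $m_i^\circ$ is a fixed linear combination of products of at most $\lfloor i/q\rfloor$ power sums, and $\|p_j\|_F^2=j!\,d$. By (F1),
$$\|m_i(\partial)Y\|_F^2\le A\,d^{\lfloor i/q\rfloor}\,\|Y\|_F^2.\tag{8}$$

*Upper bound on the dimension.* For $k>K$ we have $q(k-\ell)>k$, and (b) holds by definition. Let $\ell<k\le K$ and $g=k-\ell$. Consider the subspace of $\mathcal H_k$ on which $m_i(\partial)Y=0$ for all $qg\le i\le k$. It is all of $\mathcal H_k$ if $qg>k$, and has codimension at most $Ad^{k-qg}$ otherwise. On this subspace, (7) and (8) bound the Rayleigh quotient by $Ad^{-k+g-1}=Ad^{-\ell-1}$. So it meets $W_{\ell,k}$ only in $0$.

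*Lower bound on the dimension.* Suppose $qg\le k$. The vector $\zeta=(1,\mathrm i/\sqrt2,\mathrm i/\sqrt2)$ has $p_2(\zeta)=0$. Hence $H(z_1,z_2,z_3)=\operatorname{Re}(\zeta\cdot z)^q$ is harmonic, and (6) gives
$$\mathbb EH(w_1,w_2,w_3)=\kappa_q\operatorname{Re}\big(1+\mathrm i^q2^{1-q/2}\big)\ne0 .$$
Form $g$ disjoint groups, each consisting of $\lfloor d/(6g)\rfloor$ disjoint triples of coordinates. Sum $H$ over the triples of each group, and let $Y_0$ be the product of the $g$ sums. A product of harmonic polynomials in disjoint variables is harmonic, so
$$Y_0\in\mathcal H_{qg},\qquad\|Y_0\|_F^2\asymp d^{\,g},\qquad|\mathbb EY_0(w)|\asymp d^{\,g}.$$
Let $R$ be multilinear and homogeneous of degree $k-qg$ in the remaining coordinates, of which there are at least $d/2$. Then $Y=Y_0R$ lies in $\mathcal H_k$, and
$$\mathbb EY(w)^2\ge(\mathbb EY_0(w))^2\,\|R\|_F^2\ge c\,d^{\,g}\,\|Y\|_F^2 .$$
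By (7), the Rayleigh quotient is at least $cd^{-\ell}$ on a space of dimension $\asymp d^{k-qg}$. The min–max principle completes (b).

*The explicit target.* Let $k=qg$, $\ell=k-g$ and $\Phi=\mathsf P_k(p_q^{\,g})$. By (6), $m_k^\circ=\kappa\,p_q^{\,g}+R$, where $\kappa=(\kappa_q/q!)^g/g!\ne0$ and $R$ involves products of at most $g-1$ power sums. For $Y\in\mathcal H_k$ we have $\mathbb EY(w)=[m_k^\circ,Y]$, and therefore
$$\big|\kappa[\Phi,Y]-\mathbb EY(w)\big|\le Ad^{(g-1)/2}\|Y\|_F .$$
Taking $Y=Y_0$ gives $\|\Phi\|_F\ge cd^{g/2}$. For $Y\perp W_{\ell,k}$, (3) and (7) give $\mathbb EY(w)^2\le Ad^{g-1}\|Y\|_F^2$. So the component of $\Phi$ orthogonal to $W_{\ell,k}$ has Fischer norm at most $Ad^{(g-1)/2}$. The two norms are proportional on $\mathcal H_k$, and (c) follows. ∎

Lemmas 7 and 9 share one estimate. By (F3), $|G_k(t)|\le\mathbb E\min(1,t^2+y^2)^{k/2}$. Also $\mathbb P(|y|>d^{-1/3})\le2e^{-cd^{1/3}}$. Suppose $|\hat w\cdot\hat w'|\le d^{-1/3}$ and $1\le n\le2\log d$. Then $|G_k(\hat w\cdot\hat w')|\le(2d^{-1/3})^n$ for every $k\ge n$, and Cauchy–Schwarz gives
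$$|\langle\mathsf P_{\ge n}\psi_\theta,\mathsf P_{\ge n}\psi_{\theta'}\rangle|\le(2d^{-1/3})^n\,\|\psi_\theta\|\,\|\psi_{\theta'}\|.\tag{9}$$

**Proof of Lemma 7.** For independent $w$ and $w'$, both $|w|^2-d$ and $w\cdot w'$ are sums of $d$ centered i.i.d. variables. Each of their $L_p$ norms is therefore $O(\sqrt d)$. By Markov's inequality, both vectors are typical and $|\hat w\cdot\hat w'|\le d^{-1/3}$, except with probability $O(d^{-n})$ for every fixed $n$.

As $d\to\infty$, $T$ converges to $Z$ in law and in all moments, and $h_{k,d}\to h_k$ coefficientwise. Since $\sigma$ is Lipschitz, we have, uniformly over typical $w$ and $b\in[-1,1]$,
$$a_k(s,b)s^{-k}\to\bar a_k(b),\qquad\|\mathsf P_{>K}\psi_\theta\|^2\to\mathbb E\sigma(Z+b)^2-\sum_{k\le K}\bar a_k(b)^2.\tag{10}$$

(i) We have $\sqrt{k!}\,\bar a_k=\bar\sigma^{(k)}$, where $\bar\sigma(b)=\mathbb E\sigma(Z+b)$ is entire. A linear dependence among $\bar a_0,\dots,\bar a_K$ on $[-1,1]$ would give $R(\partial)\bar\sigma=0$ on $\mathbb R$ for a nonzero polynomial $R$. Then $R(\mathrm i\omega)e^{-\omega^2/2}\hat\sigma=0$, contradicting Assumption 2. By (10), the functions $b\mapsto a_j(s,b)s^{-j}$ are therefore uniformly bounded, and their Gram matrix has a uniformly bounded inverse. Take the $\eta_k$ to be the dual basis in their span.

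(ii) The operator $\mathbb E[\mathsf P_{>K}\psi_\theta\otimes\mathsf P_{>K}\psi_\theta]$ has squared Hilbert–Schmidt norm $\mathbb E\langle\mathsf P_{>K}\psi_\theta,\mathsf P_{>K}\psi_{\theta'}\rangle^2$. Apply (9) with $n=K+1=3\ell+4$, and use $\|\psi_\theta\|\le A(1+s)$ on the exceptional event. The Hilbert–Schmidt norm, and hence the operator norm, is at most $Ad^{-\ell-4/3}$.

(iii) With probability at least $1-1/d$, all $J$ weight vectors are typical and (9) applies to every pair. The second limit in (10) is continuous in $b$, and it is positive because $\sigma$ is not a polynomial. So the Gram matrix of the functions $\mathsf P_{>K}\psi_{\theta_j}$ has diagonal entries at least $2c$. Its off-diagonal absolute row sums are at most $AJd^{-\ell-4/3}\le c$. It is therefore at least $cI$, and the full Gram matrix dominates it. ∎

The last two proofs use a Fourier identity. Put $\sigma^\circ=\sigma$ for ReLU and $\sigma^\circ=\sigma'$ for $\tanh$. Let $\lambda$ be a finite real signed measure with finite first absolute moment, $\hat\lambda\ge0$ and $\hat\lambda(0)=0$. Such a measure is symmetric, and
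$$\Big|\int\sigma^\circ\,d\lambda\Big|=\int_0^\infty\hat\lambda(\omega)\,\varpi(\omega)\,d\omega,\tag{11}$$
where $\varpi(\omega)=1/(\pi\omega^2)$ for ReLU and $\varpi(\omega)=\omega/\sinh(\pi\omega/2)$ for $\tanh$. This follows from
$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega,\qquad\operatorname{sech}^2y=\int_0^\infty\frac{\omega\cos\omega y}{\sinh(\pi\omega/2)}\,d\omega .$$

**Proof of Lemma 8.** Write $\Lambda\psi_\theta=n^{-L}\sum_iU_i$, where $U_i=\mathbb E_t[(-1)^{t_1+\dots+t_L}\psi_\theta(x_{i,t})]$. The projections of a Gaussian pair on $v_0$ and $v_1$ have the same law. Integrating out the weights of any one pair used by $i$ therefore turns $U_i$ into zero. So the $U_i$ are pairwise orthogonal. Since $\mathbb EU_i^2\le A$ and $n\ge d/(4L)$, the first claim follows.

For weights from $\nu$, we have $\chi(b)=\int\sigma(y+b)\,\lambda(dy)$, where $\lambda$ has total variation at most $1$ and
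$$\hat\lambda(\omega)=|\delta(\omega/\sqrt L)|^L,\qquad\delta(\omega)=\tfrac12\big(\hat\nu(\omega)-\hat\nu(\omega/\sqrt2)^2\big).$$
The modulus appears because the signs $(-1)^l$ conjugate half of the factors. The variables $w_1$ and $(w_1+w_2)/\sqrt2$ have different $q$-th cumulants. Hence $|\delta|\ge c$ on some compact interval $I\subset(0,\infty)$ of positive length.

Restrict the integral in (11) to $\sqrt L\,I$. This gives $|\chi(0)|\ge c^L$ for ReLU and $|\chi'(0)|\ge c^L$ for $\tanh$. In the first case $\chi$ is $1$-Lipschitz, and in the second $\chi'$ is. In both cases $\mathbb E_b|\chi(b)|\ge c^{3L}/16$, which is the second claim for a suitable $B$. ∎

**Proof of Lemma 9.** Define a function $\phi$ by
$$\hat\phi(\omega)=\sin^{2L}(\omega/L)\,\Big(\frac{\sin\omega}{\omega}\Big)^2 .$$
It is the triangular density on $[-2,2]$ convolved with a signed measure of total variation $1$ on $[-2,2]$. So $\phi$ is supported on $[-4,4]$, and $|\phi|,|\phi'|\le1$. Both $\phi$ and $\phi'$ are orthogonal to polynomials of degree below $2L$, since $\hat\phi$ vanishes to order $2L$ at $0$.

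Test $\sigma$ against $\phi$ for ReLU and against $\phi'$ for $\tanh$. Restricting (11) to $[1,2]$ gives
$$\int_{-4}^4|\sigma-R|\ge(c/L)^{2L}\qquad\text{whenever }\deg R<2L .$$
For typical $w$, the density of $w\cdot x+b$ under $x\sim\tau$ is at least $c$ on $[-4,4]$. By (F3), $\mathsf P_{<2L}\psi_\theta$ is a polynomial of degree below $2L$ in this variable. Hence $\|\mathsf P_{\ge2L}\psi_\theta\|\ge(c/L)^{2L}$.

By Gaussian concentration, all weight vectors are typical and (9) applies to every pair, except with probability $AJ^2e^{-cd^{1/3}}=o(1)$. The Gram matrix of the functions $\mathsf P_{\ge2L}\psi_{\theta_j}$ then has diagonal entries at least $(c/L)^{4L}$. Its off-diagonal absolute row sums are at most
$$AJ(2d^{-1/3})^{2L}\le A(4d^{-1/6})^L.$$
For large $d$, uniformly in $L\le\log d$, these sums are below half the diagonal bound. The full Gram matrix dominates this one, and the claim follows. ∎
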